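# Sharp Complexity Bounds for Preconditioned Iteratively Regularized Methods Beyond the Smallness Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smirnova and Renaut (2008) proved convergence of preconditioned iteratively regularized Gauss-Newton methods when $M\varepsilon\|T\|^2$ is small. Here $T$ is the preconditioner, $M$ is the Lipschitz constant of the derivative, and $\varepsilon$ bounds the source element. We determine the cost of dropping this condition, for operators whose derivative is globally Lipschitz and has a known bound at the solution. Let the singular values of $T$ satisfy $M\varepsilon t_n^2>1>M\varepsilon t_{n+1}^2$. A branching version of their iteration reduces the residual to the order of the noise level $\delta$ with $O(\delta^{-n/2})$ Jacobians. If $T$ is not compact, every deterministic method needs this many, even for uniquely solvable quadratic equations with exact data, and even when operator values are free. If only $t_{n+1}>0$ is assumed, the same order is necessary for randomized methods on general operators when all evaluations are counted.

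**Keywords:** Gauss-Newton method, preconditioning, source condition, ill-posed problem, lower complexity bound.

**AMS Subject Classification:** 47J06, 65J15, 65J20, 65Y20.

## 1 Introduction

Let $H$ and $H_1$ be real, separable, infinite-dimensional Hilbert spaces. We wish to solve $F(q)=0$, $F:H\to H_1$, by making the residual $\|F_\delta(q)\|$ of a noisy operator $F_\delta$ small. Building on [BA93] and [SRK07], Smirnova and Renaut [SR08] studied the iterations

$$q^{(k+1)}=q^{(k)}+\alpha^{(k)}\Big[\bar q-q^{(k)}-T\Phi_{\tau^{(k)}}\big(F_\delta'(q^{(k)})T\big)\big\{F_\delta(q^{(k)})-F'_\delta(q^{(k)})(q^{(k)}-\bar q)\big\}\Big],\tag{1.1}$$

together with a variant that reuses each Jacobian for several steps. The operator $\Phi_\tau(A)$ is a regularized inverse such as $(A^*A+\tau I)^{-1}A^*$. The preconditioner $T\ne0$ is bounded and self-adjoint, typically $T=(L^*L)^{-1/2}$ for a penalty operator $L$.

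Following [SR08], we say that $(F,F_\delta,\hat q)$ belongs to $\mathcal P(\delta_1,\delta_2)$ if both operators are Fréchet differentiable and, for some $v\in H_1$,

$$\|F_\delta'(q_1)-F_\delta'(q_2)\|\le M\|q_1-q_2\|,\qquad q_1,q_2\in H,\tag{1.2}$$

$$F(\hat q)=0,\qquad \|F'(\hat q)\|\le N,\qquad \hat q-\bar q=T^2F'(\hat q)^*v,\qquad \|v\|\le\varepsilon,\tag{1.3}$$

$$\|F_\delta(\hat q)\|\le\delta_1,\qquad \|(F'(\hat q)-F_\delta'(\hat q))^*v\|\le\delta_2.\tag{1.4}$$

The constants $M,N,\varepsilon$ are positive. Unlike [SR08], we impose (1.2) on the whole space, and the bound $N$ replaces their condition on the starting point. Without loss of generality $\bar q=0$ and $T\ge0$.

Remark 1 of [SR08] points out that preconditioning changes the quantity that has to be small from $M\varepsilon$ to $M\varepsilon t^2$, where $t=\|T\|$. We ask how far this condition can be relaxed by any method. The answer involves the singular values

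$$t_j:=\inf\{\|T-A\|:\operatorname{rank}A<j\},\qquad t_\infty:=\lim_{j\to\infty}t_j .$$

Recall that the spectral projection of $T$ for $(s,\infty)$ has rank at least $j$ exactly when $t_j>s$, and that $T$ is compact exactly when $t_\infty=0$.

A *method* knows $T,M,N,\varepsilon,\delta_1,\delta_2$. At adaptively chosen points it requests either the value $F_\delta(q)$ or the pair $(F_\delta(q),F'_\delta(q))$. The second kind of request counts as one *Jacobian*. Whatever the answers, the method must stop after finitely many requests and return a point $q^*$. Let $\mathcal E_K$ be the infimum, over deterministic methods that use at most $K$ Jacobians, of the largest residual $\|F_\delta(q^*)\|$ on $\mathcal P(\delta_1,\delta_2)$. Our main result is that, for noncompact $T$, $\delta_1,\delta_2\le1$ and all sufficiently large $K$,

$$\mathcal E_K\asymp K^{-2/n}+\delta_1+\delta_2^2\qquad\text{if}\qquad M\varepsilon t_n^2>1>M\varepsilon t_{n+1}^2.\tag{1.5}$$

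Thus every singular value above the threshold multiplies the cost of a residual $O(\delta)$ by $\delta^{-1/2}$. The lower bound holds for quadratic operators and for any amount of Jacobian reuse. Noncompactness is automatic if $T=(L^*L)^{-1/2}$ with bounded $L$, as in [SR08]. For general operators and any $T$ with $t_{n+1}>0$, we also prove matching bounds for randomized methods, and for the error $\|q^*-\hat q\|$ under a Hölder stability assumption.

The condition $M\|v\|<1$ goes back to the rate theorem for Tikhonov regularization in [EKN89]. Smallness of this product is assumed in the analyses of Newton-type methods under a Lipschitz condition [J08], [JT09], and in the global method of [R03]. Lower bounds on the number of Jacobians with free operator values were recently proved in [YG26]. They concern methods that stay in the span of the observed Jacobian rows, and classes with no source condition or preconditioner.

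Several of our tools are known. A grid over $n$ nonconvex directions, with exponent $n/2$, was used for indefinite quadratic programming in [V92]. A lattice of initial guesses was used for inverse problems with finite-dimensional unknowns in [AS22]. Counting the cells that survive a test is standard in global optimization [M11]. Hidden bumps and adversarially chosen directions come from [NY83]. To our knowledge, (1.5) and the quadratic construction behind it are new.

Section 2 contains the upper bounds and Section 3 the lower bounds. Particular preconditioners are discussed in Section 4. Throughout, $c$ and $C$ denote positive constants that depend only on $T,M,N,\varepsilon,n$, and on the stability constants $\nu,\Lambda$ where these occur.

## 2 Convergence Analysis

We lower the large singular values of $T$ to a safe level and compensate by shifting $\bar q$. The unknown shift lies in a space of dimension at most $n$, and we search for it by subdivision. An error in the shift has the same effect as the operator noise $\delta_2$.

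We begin with one damped step. Let $G:H\to H_1$ have a $\theta$-Lipschitz derivative, $0<\theta<1$, and put

$$\alpha=\frac{2(1-\theta)}{2-\theta},\qquad \eta=\min\Big\{\frac\theta{10},\frac\alpha{20}\Big\}.$$

Given $u,z\in H$ and $a>0$, set $\tau=\theta a^2/2$ and $A=G'(u)$, and define

$$y=\arg\min_{y'}\big\{\|G(u)+A(y'-u)\|^2+\tau\|y'-z\|^2\big\},\qquad u^+=u+\alpha(y-u).\tag{2.1}$$

The normal equations give

$$y=z+A^*w,\qquad w:=-\tau^{-1}\big(G(u)+A(y-u)\big).\tag{2.2}$$

The next estimate uses the familiar comparison of an operator with its linearization, as in [N07].

**Lemma 1.** *Suppose that $\|u-\hat u\|\le a$, $\|G(\hat u)\|\le\eta a^2$, and $\hat u=z+G'(\hat u)^*\hat w+\xi$ with $\|\hat w\|\le1$, $\|\xi\|\le\eta a$. Then*

$$\|y-\hat u\|\le2a,\qquad \|w\|\le4,\qquad \|u^+-\hat u\|^2\le(1-\alpha^2/2)a^2 .$$

**Proof.** Put $e=y-\hat u$, $\rho=G(u)+A(\hat u-u)$ and $\Delta=(G'(\hat u)-A)^*\hat w+\xi$. Then $\|\rho\|\le\tau+\eta a^2\le1.2\tau$ and $\|\Delta\|\le1.1\theta a$. By (2.2), $e=A^*(w-\hat w)-\Delta$ and $Ae=-\tau w-\rho$. Hence

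$$\|e\|^2=-\langle w-\hat w,\tau w+\rho\rangle-\langle\Delta,e\rangle.\tag{2.3}$$

Adding $\tau\|w-\hat w\|^2$ and applying the Cauchy-Schwarz inequality, we get

$$\|e\|^2+\tau\|w-\hat w\|^2\le\tau^{-1}\|\tau\hat w+\rho\|^2+\|\Delta\|^2\le8\tau .$$

This proves the first two claims. For the third, write (2.3) as

$$\|e\|^2=\big[\langle w,\tau\hat w-\rho\rangle-\tau\|w\|^2\big]+\big\langle\hat w,\,G(u)+A(y-u)-G'(\hat u)e\big\rangle-\langle\xi,e\rangle .$$

The bracket is at most $\|\tau\hat w-\rho\|^2/(4\tau)\le\tau+2\eta a^2$. Comparing both linearizations with $G(y)$ bounds the middle term by $\frac\theta2\|y-u\|^2+\frac\theta2\|e\|^2+\eta a^2$. The last term is at most $2\eta a^2$. Since $1-\alpha=\theta/(2-\theta)$, it follows that

$$\|e\|^2\le(1-\alpha)\big(a^2+\|y-u\|^2\big)+10\eta a^2 .$$

Therefore

$$\|u^+-\hat u\|^2=(1-\alpha)\|u-\hat u\|^2+\alpha\|e\|^2-\alpha(1-\alpha)\|y-u\|^2\le(1-\alpha^2+10\alpha\eta)a^2,$$

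and $\eta\le\alpha/20$ completes the proof. $\square$

Let $\mathcal S(r)$ be the set of points that satisfy the assumptions on $\hat q$ up to a tolerance $r$. Precisely, $q\in\mathcal S(r)$ if $\|F_\delta(q)\|\le r^2$, $\|q\|\le t^2N\varepsilon+r$, and

$$q=T^2F_\delta'(q)^*w+T\xi\qquad\text{for some }\|w\|\le4\varepsilon,\ \|\xi\|\le r .$$

**Theorem 1.** *Assume that*

1. *$(F,F_\delta,\hat q)\in\mathcal P(\delta_1,\delta_2)$, and $h\in(0,1]$ satisfies $\delta_1\le h^2$, $\delta_2\le h$.*
2. *$M\varepsilon t_{n+1}^2<1$ for an integer $n\ge0$.*
3. *For some $\nu\in[0,1]$ and $\Lambda>0$,*
$$\|q-\hat q\|\le\Lambda r^\nu\qquad\text{for all }q\in\mathcal S(r),\quad h\le r\le1.\tag{2.4}$$
*For $\nu=0$ and $\Lambda=2t^2N\varepsilon+1$ this always holds.*

*Then the deterministic method constructed below, which does not use $\nu$ or $\Lambda$, returns a point with*

$$\|F_\delta(q^*)\|\le Ch^2,\qquad\|q^*-\hat q\|\le Ch^\nu .$$

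*It requests only Jacobians. Their number is at most $Ch^{-n(1-\nu)}$ if $n(1-\nu)>0$, and at most $C\log(2/h)$ otherwise.*

**Proof.**

1. *The modified preconditioner.* Choose $s>0$ with $t_{n+1}\le s\le t$ and $\theta:=M\varepsilon s^2<1$. The spectral projection $P$ of $T$ for $(s,\infty)$ has rank at most $n$. Define the commuting operators

$$S=sP+T(I-P),\qquad \Pi=(I-s^2T^{-2})P,\qquad \tilde T=T\big(s^{-1}TP+I-P\big).$$

They satisfy $\|S\|\le s$, $0\le\Pi\le P$, $\tilde TS=T^2$ and $\tilde T(I-\Pi)=S$.

Put $G(u)=\varepsilon F_\delta(Su)$, so that $G'$ is $\theta$-Lipschitz. In the variable $q=Su$, step (2.1) is (1.1) with the Tikhonov filter, the preconditioner $S$, and $Sz$ in place of $\bar q$.

Let $\hat u=\tilde TF'(\hat q)^*v$ and $\hat z=\Pi\hat u$. By (1.3) and (1.4), we have $S\hat u=\hat q$, $\|\hat u\|\le t^2N\varepsilon/s$, and

$$\|G(\hat u)\|\le\varepsilon\delta_1,\qquad\|\hat u-\hat z-G'(\hat u)^*(v/\varepsilon)\|\le s\delta_2.\tag{2.5}$$

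2. *The method.* Fix an integer $m\ge1$ such that $\lambda:=2^{-1/m}$ satisfies $\lambda^2\ge1-\alpha^2/2$. Put

$$c_0=\max\{\sqrt{\varepsilon/\eta},\,2s/\eta\},\qquad a_0=\max\{t^2N\varepsilon/s,\,2c_0\},\qquad a_j=2^{-j}a_0 .$$

Let $j_*$ be the largest index with $a_{j_*}\ge2c_0h$. Divide the range of $P$ into nested grids of half-open cubes, of diameter $\eta a_j/4$ at level $j$. If $P=0$, every level consists of the single cube $\{0\}$.

At level $0$, the active cubes are those that meet the ball $\|z\|\le a_0$, and each carries the iterate $u=0$. At level $j\le j_*$, every active cube performs $m$ steps (2.1), with $z$ equal to its centre and $a=a_j,\lambda a_j,\dots,\lambda^{m-1}a_j$. The cube *passes* if the quantities $u,y,w$ of its last step satisfy

$$\|y-u\|\le3a_j,\qquad\|w\|\le4,\qquad\|\Pi y-z\|\le3a_j,\qquad\|Sy\|\le t^2N\varepsilon+2sa_j.\tag{2.6}$$

The children of a passing cube become active and inherit its last $u^+$. The output is $q^*=Sy$ for any passing cube of level $j_*$, or $0$ if there is none.

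3. *The cube containing $\hat z$ always passes.* Every $a$ used at level $j$ satisfies $a\ge a_j/2\ge c_0h$. Thus $\varepsilon\delta_1\le\eta a^2$ and $s\delta_2\le\eta a/2$. For the cube containing $\hat z$, also $\|z-\hat z\|\le\eta a/2$. By (2.5) and induction, Lemma 1 applies to each of its steps and gives $\|u^+-\hat u\|\le\lambda a$. The other two conclusions of the lemma imply (2.6).

4. *Every passing cube gives an approximate solution.* By (2.2) and (2.6),

$$\|G(y)\|\le\tau\|w\|+\tfrac\theta2\|y-u\|^2\le7a_j^2,\qquad\|y-\Pi y-G'(y)^*w\|\le15a_j .$$

For $q=Sy$ we have

$$q-T^2F_\delta'(q)^*(\varepsilon w)=\tilde T\big(y-\Pi y-G'(y)^*w\big).$$

Hence $q\in\mathcal S(C_1a_j)$, where $C_1=\max\{\sqrt{7/\varepsilon},\,15t/s,\,2s\}$. Note that $C_1a_j\ge h$. If $C_1a_j\le1$, then (2.4) gives $\|q-\hat q\|\le Ca_j^\nu$. If $C_1a_j>1$, the same bound follows from the last inequality in (2.6). Since $a_{j_*}<4c_0h$, both estimates for $q^*$ follow.

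5. *The cost.* The centre of a passing cube satisfies

$$\|z-\hat z\|\le3a_j+\|P(y-\hat u)\|\le3a_j+\|q-\hat q\|/s\le Ca_j^\nu .$$

So at most $Ca_j^{-n(1-\nu)}$ cubes pass at level $j$. Each has at most $2^n$ children, and each active cube uses $m$ Jacobians. Summation over $j\le j_*$ proves the theorem. $\square$

**Remark 1.** All active cubes lie in a fixed bounded set. For $n\ge1$, the bound $Ch^{-n}$ therefore holds whatever answers the method receives. Even without stability, step 3 shows that one of the final candidates $Sy$ lies within $Ch$ of $\hat q$.

For a fixed identifiable problem and a compact preconditioner, the rate $O(\sqrt\delta)$ of [SR08] needs no smallness at all.

**Corollary 1.** *Let $T$ be compact and $(F,F,\hat q)\in\mathcal P(0,0)$, with $M\varepsilon$ arbitrary. Assume that $\hat q$ is the only zero of $F$, that $F'(\hat q)$ is injective, and that $F_\delta-F$ is a constant vector of norm at most $\delta\in(0,1]$. Then the method with $h=\sqrt\delta$ attains $\|q^*-\hat q\|=O(\sqrt\delta)$ with $O(\log(2/\delta))$ Jacobians. The constants depend on $F$.*

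**Proof.** Assumption 2 holds for large $n$. It remains to prove (2.4) with $\nu=1$, uniformly in the noise. If this fails, there are noisy operators and points $q_k\in\mathcal S(r_k)$ such that $e_k=q_k-\hat q$ is bounded, $r_k=o(\|e_k\|)$, and $\|F(q_k)\|\le2r_k^2$.

Write $e_k=Tu_k$, where $u_k=Td_k+\xi_k$ and $d_k=F'(q_k)^*w_k-F'(\hat q)^*v$. Taylor's formula gives

$$\|u_k\|^2=\langle d_k,e_k\rangle+\langle\xi_k,u_k\rangle\le5\varepsilon\big(2r_k^2+\tfrac M2\|e_k\|^2\big)+r_k\|u_k\| .$$

Thus $u_k/\|e_k\|$ is bounded. By compactness of $T$, along a subsequence $e_k/\|e_k\|\to e$ with $\|e\|=1$, and $\|e_k\|\to\ell$. Then $F(\hat q+\ell e)=0$, so $\ell=0$. It follows that $F'(\hat q)e=\lim F(q_k)/\|e_k\|=0$, a contradiction. $\square$

## 3 Lower Bounds

The auxiliary notation of Section 2 is not used here. We first remove $T$ from the constructions. Elements of $\mathbb R^n\oplus Y$ are denoted by $u$, and their first component by $x$.

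**Lemma 2.** *Let $M\varepsilon t_n^2>1$. Assume either that $Y=\mathbb R$ and $t_{n+1}>0$, or that $Y=\ell^2$ and $t_\infty>0$. Then there are $\beta\in(0,1)$, $\gamma>0$, and bounded linear maps $U:H\to\mathbb R^n\oplus Y$ and $V:\mathbb R^n\oplus Y\to H$ with $UV=I$, having the following property.*

*Let $G=G_0+G_1$ map $\mathbb R^n\oplus Y$ into a separable Hilbert space. Suppose that $G_0$ depends only on $x$, that $G_0'$ is $(1+\beta)$-Lipschitz, that $G_1'$ is $\beta$-Lipschitz, and that*

$$G(\hat u)=0,\qquad\|G'(\hat u)\|\le3,\qquad\hat u=G'(\hat u)^*\hat w,\qquad\|\hat w\|\le1+\beta.\tag{3.1}$$

*Then the operator*

$$F(q)=\Big(\frac{(1+\beta)\gamma^2}{\varepsilon}\,G(Uq),\ \gamma\,(q-VUq)\Big),\tag{3.2}$$

*with its target space embedded isometrically in $H_1$, satisfies $(F,F,V\hat u)\in\mathcal P(0,0)$.*

**Proof.** Choose $s_1<t_n$ with $M\varepsilon s_1^2>1$. Choose $s_0\in(0,s_1]$ below $t_{n+1}$ in the first case, and below $t_\infty$ in the second. Identify $\mathbb R^n$ with a subspace of the spectral subspace of $T$ for $(s_1,\infty)$. Identify $Y$ with a subspace, orthogonal to $\mathbb R^n$, of the spectral subspace for $(s_0,\infty)$. Let $T^+$ be the inverse of $T$ on the latter spectral subspace, extended by zero, and let $Q$ be the orthogonal projection onto $\mathbb R^n\oplus Y$.

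Put $U=\gamma^{-1}QT^+$ and $Vu=\gamma Tu$. The $x$-component of $U$ has norm at most $1/(\gamma s_1)$. So $F'$ has Lipschitz constant at most

$$\frac{1+\beta}\varepsilon\Big(\frac{1+\beta}{s_1^2}+\frac\beta{s_0^2}\Big),$$

which is less than $M$ for small $\beta$. For $\hat q=V\hat u$ and $v=(\varepsilon\hat w/(1+\beta),0)$ we find $F(\hat q)=0$ and $T^2F'(\hat q)^*v=\gamma T\hat u=\hat q$. Finally, $\|F'(\hat q)\|=O(\gamma)$, which is at most $N$ for small $\gamma$. $\square$

A request for $F$ at $q$ can be answered from the same kind of request for $G$ at $Uq$. Moreover, with $\hat q=V\hat u$,

$$\|F(q)\|\ge c\|G(Uq)\|,\qquad c\|Uq-\hat u\|\le\|q-\hat q\|\le C\big(\|Uq-\hat u\|+\|F(q)\|\big).\tag{3.3}$$

It therefore suffices to construct $G$.

We call a continuous polynomial map of degree at most two *quadratic*. Such a map cannot hide a zero in a small bump, because its Jacobian is affine. Instead we use auxiliary variables that turn the cells of an $n$-dimensional grid into orthogonal directions.

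**Theorem 2.** *Assume that $t_\infty>0$ and $M\varepsilon t_n^2>1$. Consider a deterministic method that uses at most $K\ge1$ Jacobians and any finite number of operator values. Then there is a quadratic operator $F$ with exactly one zero $\hat q$ such that $(F,F,\hat q)\in\mathcal P(0,0)$ and*

$$\|F(q^*)\|\ge cK^{-2/n},\qquad\|q^*-\hat q\|\ge c .$$

**Proof.** Take $\beta$ from Lemma 2 with $Y=\ell^2$, and put

$$\kappa=\frac\beta{36},\qquad\omega=\frac{\beta}{2(\kappa^{-2}+5)} .$$

The unknown is $u=(x,1+\sigma,p,y,z)$, with $\sigma\in\mathbb R$, $p=(p_k)_{k\ge1}\in\ell^2(\mathbb R^n)$, a finite vector $y$, and $z\in\ell^2$.

1. *Quadratic equations for a piece of a sphere.* The equation of the unit sphere has curvature one in all variables. We need a system that has appreciable curvature only in $x$. Put $\zeta=\sigma/(2\kappa^2)$ and

$$W_1=p_1-\kappa\zeta x,\qquad W_{k+1}=p_{k+1}-\frac k{k+1}\,\zeta p_k\quad(k\ge1).$$

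The map $W=(W_k)$ is quadratic, and $W'$ is $\kappa^{-2}$-Lipschitz. The equation $W=0$ says that $p_k=\kappa\zeta^kx/k$ for all $k$. For $|\zeta|\le1$, expand

$$\Gamma(\zeta):=\frac{1+\kappa^2\sum_{k\ge1}k^{-2}\zeta^{2k}}{1+\kappa^2\zeta}=1+\sum_{j\ge1}\gamma_j\zeta^j,\qquad\gamma_j=(-\kappa^2)^j+\kappa^2\sum_{1\le k\le j/2}\frac{(-\kappa^2)^{j-2k}}{k^2}.$$

With $i=j-2k$ we have $k^{-2}\le4(1+i)^2j^{-2}$. Also $\sum_{i\ge0}(1+i)^2\kappa^{2i}\le3$ and $\kappa^{2j}\le\kappa^2j^{-2}$. Thus $|\gamma_j|\le13\kappa^2j^{-2}$, and the sequence $c_j=j\gamma_j/\kappa$ has $\ell^2$-norm at most $17\kappa$. Define

$$f=\sigma+\tfrac12|x|^2+\tfrac12\sum_{j\ge1}c_j\langle x,p_j\rangle,\qquad\Psi=(f,\omega W),\qquad u^\flat=(x,1+\sigma,p).$$

If $W=0$ and $|\zeta|\le1$, then $f=\sigma+\frac12|x|^2\Gamma(\zeta)$. Since $2+\sigma=2(1+\kappa^2\zeta)$, this gives

$$(2+\sigma)f=\|u^\flat\|^2-1.\tag{3.4}$$

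At $(x,\sigma,p)=0$ we have $\Psi=0$ and $\Psi'(dx,d\sigma,dp)=(d\sigma,\omega\,dp)$. The implicit function theorem gives a smooth solution $u^\flat(x)$ of $\Psi=0$ for small $x$.

For small $x\ne0$ there is no other solution. Indeed, $W=0$ and $p\in\ell^2$ force $|\zeta|\le1$. Then $\|p\|\le C|x|$, and $f=0$ gives $|\sigma|\le C|x|^2$, so local uniqueness applies.

By (3.4), $\|u^\flat(x)\|=1$. Hence $u^\flat(x)$ is orthogonal to the range of $(u^\flat)'(x)$, which is the kernel of $\Psi'(u^\flat(x))$. As $\Psi'$ is onto at these points,

$$u^\flat(x)=\Psi'^*w^\flat(x),\qquad w^\flat(x)=(\Psi'\Psi'^*)^{-1}\Psi'u^\flat(x).$$

The multiplier $w^\flat$ is continuous, and $w^\flat(0)=(1,0)$. Fix $b\in(0,1]$ so small that these statements hold for $x\in(0,b]^n$, with

$$\|w^\flat(x)\|\le1+\beta/2,\qquad\|\Psi'(u^\flat(x))\|\le2.\tag{3.5}$$

2. *A tree of grid points.* Let $J$ be the smallest integer with $J\ge4$ and $J^n>4K$. Put

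$$h=\frac bJ,\qquad r=\frac{\beta\omega h}{48n^3},\qquad\rho=\frac{\beta\omega r}4 .$$

The coordinates $y_\mu$ of $y$ are indexed by the words $\mu$ of lengths $1,\dots,n$ in the letters $1,\dots,J$. For the empty word, let $y_\emptyset$ denote the constant $r$. For $1\le k\le n$, words $\mu$ of length $k-1$, and letters $i$, set

$$D_{\mu i}=(x_k-ih)\,y_{\mu i},\qquad E_\mu=h\Big(\sum_{i=1}^Jy_{\mu i}-y_\mu\Big).$$

A word $\iota=(i_1,\dots,i_n)$ of length $n$ is called a *leaf*. Let $y^\iota$ equal $r$ at the prefixes of $\iota$, including $\iota$ itself, and $0$ elsewhere.

The solutions of $D=0$, $E=0$ are exactly the pairs $(x,y)=(h\iota,y^\iota)$. These pairs clearly solve the system. Conversely, suppose that a solution has exactly one nonzero entry among the words of length $k-1$, and that it equals $r$. Then $E=0$ produces a nonzero entry of length $k$, so $x_k=i_kh$ for some letter $i_k$. Now $D=0$ gives $y_{\mu i}=0$ for $i\ne i_k$ and all $\mu$ of length $k-1$. Then $E=0$ gives $y_{\mu i_k}=y_\mu$. The claim follows by induction.

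Let $B$ be the derivative of $(D,E)$ with respect to $y$ at $(h\iota,y^\iota)$. If $B\,dy=(d,e)$ and $dy_\emptyset:=0$, then for $\mu$ of length $k-1$,

$$h\,dy_{\mu i}=\frac{d_{\mu i}}{i_k-i}\quad(i\ne i_k),\qquad h\,dy_{\mu i_k}=h\,dy_\mu+e_\mu-\sum_{i\ne i_k}\frac{d_{\mu i}}{i_k-i}.$$

Write $dy^{(k)}$ for the part of $dy$ indexed by words of length $k$. Since $\sum_{i\ne i_k}(i_k-i)^{-2}<4$, we obtain

$$h\|dy^{(k)}\|\le h\|dy^{(k-1)}\|+\|e\|+3\|d\|\le h\|dy^{(k-1)}\|+4\|B\,dy\| .$$

Hence $h\|dy\|\le4n^2\|B\,dy\|$. Every vector $\xi$ in the $y$-space can therefore be written as

$$\xi=B^*w_\xi,\qquad w_\xi:=B(B^*B)^{-1}\xi,\qquad\|w_\xi\|\le4n^2\|\xi\|/h.\tag{3.6}$$

Because $w_\xi$ lies in the range of $B$, its components at the equations $D_{\mu i_k}$ vanish. All other equations in $(D,E)$ have zero $x$-derivative at $(h\iota,y^\iota)$. So the multiplier $w_\xi$ contributes nothing in the $x$-direction.

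3. *The hidden equation.* Let $\tilde y\in\mathbb R^{J^n}$ be the part of $y$ indexed by the leaves. Fix a leaf $\iota$, a unit vector $\chi\in\ell^2$, and $\phi\in\mathbb R^{J^n}$ with

$$\phi_\iota=1,\qquad\|\phi\|^2<2.\tag{3.7}$$

Define the quadratic map

$$G=(\Psi,\ \omega D,\ \omega E,\ \omega g_1,\ \omega g_2),\qquad g_1=\|z\|^2-\rho^2,\qquad g_2=r\rho-\langle\phi,\tilde y\rangle\langle\chi,z\rangle .$$

At a zero of $G$ we have $(x,y)=(h\iota',y^{\iota'})$ for some leaf $\iota'$, and $\phi_{\iota'}\langle\chi,z\rangle=\rho=\|z\|$. By (3.7), $|\phi_{\iota'}|<1$ unless $\iota'=\iota$. So $G$ has exactly one zero,

$$\hat u=\big(u^\flat(h\iota),\ y^\iota,\ \rho\chi\big).$$

4. *The hypotheses of Lemma 2.* Let $G_0$ be the term $\frac12|x|^2$ of $f$. The derivative of the rest of $f$ is $\beta/4$-Lipschitz. The derivatives of $W,D,E,g_1,g_2$ have Lipschitz constants at most $\kappa^{-2},1,0,2,2$. By the choice of $\omega$, the derivative of $G_1=G-G_0$ is $\beta$-Lipschitz.

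At $\hat u$ we have $\|D'\|\le b+r\le2$, $\|E'\|\le h(\sqrt J+1)\le1$ and $\|g_1'\|,\|g_2'\|\le1$. With (3.5), this gives $\|G'(\hat u)\|\le2+5\omega\le3$.

To build $\hat w$, give the five blocks of $G$ the following multipliers:

$$\Psi:\ w^\flat(h\iota),\qquad\omega(D,E):\ \frac{w_\xi}\omega\ \text{ with }\ \xi=y^\iota-\frac{\rho^2}r\phi,\qquad\omega g_1:\ 0,\qquad\omega g_2:\ -\frac\rho{\omega r}.$$

In $G'(\hat u)^*\hat w$, the first multiplier produces $u^\flat(h\iota)$. The last produces $\rho\chi$ in the $z$-space and $(\rho^2/r)\phi$ in the $y$-space. The second produces $\xi$ in the $y$-space and nothing else. Hence $G'(\hat u)^*\hat w=\hat u$. Since $\|\xi\|\le3nr$, (3.5) and (3.6) give

$$\|\hat w\|\le1+\frac\beta2+\frac{12n^3r}{\omega h}+\frac\rho{\omega r}=1+\beta .$$

Thus (3.1) holds.

5. *The choice of $\iota$, $\phi$ and $\chi$.* Let $G^0$ be $G$ with $g_2$ replaced by the constant $r\rho$. It does not depend on $\iota,\phi,\chi$. Run the method on the operator (3.2) formed from $G^0$, and view all its points in the coordinates $u=Uq$. Denote the output by $u^*$ and its first component by $x^*$.

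Choose $\chi$ orthogonal to the $z$-components of $u^*$ and of all requested points. Let $\mathcal Q$ be the orthogonal projection of $\mathbb R^{J^n}$ onto the complement of the vectors $\tilde y$ at which a Jacobian was requested. Since $\operatorname{tr}(I-\mathcal Q)\le K$, at most $2K<J^n/2$ leaves have $\mathcal Q_{\iota\iota}\le1/2$. At most $(J/4+1)J^{n-1}\le J^n/2$ leaves have $|hi_1-x_1^*|<b/8$. Choose a leaf $\iota$ of neither kind, and put $\phi=\mathcal Qe_\iota/\mathcal Q_{\iota\iota}$, where $e_\iota$ is its coordinate vector. Then $\phi_\iota=1$ and $\|\phi\|^2=1/\mathcal Q_{\iota\iota}<2$, as required in (3.7).

At every requested point $\langle\chi,z\rangle=0$, so $g_2=r\rho$. At every Jacobian request also $\langle\phi,\tilde y\rangle=0$, so $g_2'=0$. The method therefore receives the same answers for $G$ as for $G^0$, and returns the same point. At that point,

$$\|G(u^*)\|\ge\omega r\rho\ge cJ^{-2}\ge cK^{-2/n},\qquad\|u^*-\hat u\|\ge b/8 .$$

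Lemma 2 and (3.3) finish the proof. $\square$

**Corollary 2.** *Assume that $t_\infty>0$ and $M\varepsilon t_n^2>1>M\varepsilon t_{n+1}^2$. Then there is $K_0$ such that, for $K\ge K_0$ and $\delta_1,\delta_2\in[0,1]$,*

$$c\,\big(K^{-2/n}+\delta_1+\delta_2^2\big)\le\mathcal E_K\le C\,\big(K^{-2/n}+\delta_1+\delta_2^2\big).$$

*The same holds if $F$ and $F_\delta$ are required to be quadratic.*

**Proof.** For the upper bound, apply Theorem 1 and Remark 1 with $\nu=0$ and $h=\max\{\sqrt{\delta_1},\delta_2,(C/K)^{1/n}\}$.

For the lower bound, we treat the three terms separately. Theorem 2 gives $cK^{-2/n}$. Let $e_1,e_2\in H_1$ be orthonormal. The triple $F=0$, $F_\delta=\delta_1e_1$, $\hat q=0$ gives $\delta_1$.

Finally, put $\rho=c\delta_2$ and run the method on the constant operator $\frac M2\rho^2e_1$. In the spectral subspace of $T$ for $(t_\infty/2,\infty)$, choose a unit vector $\chi$ orthogonal to $q^*$ and to all requested points. Set $\hat q=\rho\chi$, $v=\varepsilon e_2$, and

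$$F_\delta(q)=\tfrac M2\big(\rho^2-\langle\chi,q\rangle^2\big)e_1,\qquad F(q)=F_\delta(q)+\varepsilon^{-1}\langle T^{-2}\hat q,\,q-\hat q\rangle e_2,$$

with the inverse taken on that subspace. For small $c$, conditions (1.2)–(1.4) hold. The answers are unchanged, so $\|F_\delta(q^*)\|=M\rho^2/2$. $\square$

For operators that need not be quadratic, a simpler construction covers compact preconditioners, randomization and the stability condition (2.4). A randomized method is a deterministic method chosen at random, measurably and independently of the operator.

**Theorem 3.** *Assume that $M\varepsilon t_n^2>1$, $t_{n+1}>0$ and $0\le\nu<1$. Then there are positive $c,\Lambda_0,h_0$ with the following property. Let $0<h\le h_0$, and let a randomized method make at most $ch^{-n(1-\nu)}$ requests in total. Then there is $(F,F,\hat q)\in\mathcal P(0,0)$ satisfying*

$$\|q-\hat q\|\le\Lambda_0r^\nu\qquad\text{whenever }\|F(q)\|\le r^2,\quad0<r\le1,\tag{3.8}$$

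*for which, with probability at least $1/2$,*

$$\|F(q^*)\|\ge ch^2\qquad\text{and}\qquad\|q^*-\hat q\|\ge ch^\nu .$$

**Proof.** Use Lemma 2 with $u=(x,\sigma)\in\mathbb R^n\oplus\mathbb R$. Choose $b\in(0,1/2]$ with $(1-b^2)^{-3/2}\le1+\beta$. Let $\varphi(x)=\sqrt{1-|x|^2}$ for $|x|\le b$, continued affinely along rays as a $C^1$ function. Then $\varphi$ is $1$-Lipschitz and $\varphi'$ is $(1+\beta)$-Lipschitz. For $\rho=bh^\nu$ and $|\hat x|\le\rho$, put

$$G(u)=\Big(\sigma-\varphi(x),\ \frac\beta{10}\,g(x)\Big),\qquad g(x)=h^2+(|x|-\rho)_+^2-h^2\Big(1-\frac{|x-\hat x|^2}{h^2}\Big)_+^2 .$$

The derivative $g'$ is $10$-Lipschitz. The hypotheses of Lemma 2 hold with $G_0=(-\varphi,0)$, $\hat u=(\hat x,\varphi(\hat x))$ and $\hat w=(\varphi(\hat x),0)$.

To check (3.8), note that

$$g(x)\ge\min\{h^2,|x-\hat x|^2\}+(|x|-\rho)_+^2 .$$

If $\|G(u)\|\le Cr^2$, then either $|x-\hat x|\le Cr$, or else $h\le Cr$ and $|x-\hat x|\le2\rho+Cr$. In both cases $\|u-\hat u\|\le Cr^\nu$, and (3.3) gives (3.8).

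Take $h_0$ so small that $h\le\rho/16$. Let $\mathcal X$ be a maximal subset of the ball $|x|\le\rho$ with mutual distances at least $2h$. Then $|\mathcal X|\ge(\rho/2h)^n$, and the open balls of radius $h$ about its points are disjoint.

Fix the random choices of the method, and run it with the last term of $g$ deleted. For small $c$ and $h_0$, the requested points and the output meet at most $|\mathcal X|/4$ of these balls. By comparing volumes, at most $(\rho/8h)^n\le|\mathcal X|/4$ points of $\mathcal X$ lie within $\rho/16$ of the output $x^*$. So for at least half of the choices $\hat x\in\mathcal X$, the run is unchanged, $g(x^*)\ge h^2$ and $|x^*-\hat x|>\rho/16$. Averaging over the random choices gives one $\hat x$ for which this happens with probability at least $1/2$. Now apply (3.3). $\square$

**Remark 2.** Condition (3.8) implies (2.4). Suppose that $M\varepsilon t_n^2>1>M\varepsilon t_{n+1}^2>0$, $\delta_1=\delta_2=\delta$, $\Lambda\ge\Lambda_0$ and $0<\nu<1$. By Theorems 1 and 3, the number of requests needed for the error $O(\delta^{\nu/2})$ under (2.4) has exact order $\delta^{-n(1-\nu)/2}$, with or without randomization.

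## 4 Discussion of Particular Preconditioners

**Example 1.** One use of $L$ suggested in [SR08] is to weight different physical components. Let $H=H'\oplus H''$ and $L=\operatorname{diag}(l'I,l''I)$, with $0<l'^2<M\varepsilon<l''^2$. If $\dim H'=n$, then by Corollary 2 a residual $O(\delta)$ costs the order of $\delta^{-n/2}$ Jacobians. If $H'$ is infinite-dimensional, Theorem 2 applies for every $n$, and no power of $1/\delta$ suffices for a deterministic method. The latter conclusion also holds for $T=I$ and $M\varepsilon>1$.

**Example 2.** Let $H=L^2(\Omega)$ for a smooth bounded domain $\Omega\subset\mathbb R^d$, and let $T=(-\Delta)^{-1/2}$ with Dirichlet conditions. Suppose that $M\varepsilon$ is not an eigenvalue of $-\Delta$, and that $n\ge1$ eigenvalues lie below it. By Theorems 1 and 3 with $\nu=0$, a residual $O(\delta)$ costs the order of $\delta^{-n/2}$ requests. Weyl's law shows that $n$ grows like $|\Omega|(M\varepsilon)^{d/2}$.

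**Example 3.** The hypothesis $t_\infty>0$ cannot be removed from Theorem 2. Let $T$ be compact and $F$ quadratic, with exact data. Request Jacobians at $0$ and at the first $K-1$ eigenvectors of $T$, and let $Q$ project onto the orthogonal complement of these vectors. The answers determine

$$\tilde F(q)=F(q)-\tfrac12F''(Qq,Qq).$$

By (1.3), $\|Q\hat q\|\le a:=t_K^2N\varepsilon$. Hence there is a point with $\|Qq\|\le a$ and $\|\tilde F(q)\|\le Ma^2/2$, and every such point has $\|F(q)\|\le Ma^2$. For rapidly decreasing $t_K$, this is far smaller than $K^{-2/n}$.

## 5 Conclusions

The smallness condition of [SR08] can be weakened to $M\varepsilon t_\infty^2<1$ at a cost polynomial in $1/\delta$. If $M\varepsilon t_\infty^2>1$, no deterministic method has polynomial cost. When $M\varepsilon t_n^2>1>M\varepsilon t_{n+1}^2>0$, the exact exponent is $n/2$. For noncompact $T$ and deterministic methods, it is not lowered by reusing Jacobians or by restricting to quadratic operators.

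We have not determined the exact cost at the critical values $M\varepsilon t_j^2=1$. For quadratic operators, it also remains open when $T$ is compact or the method is randomized.
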